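# Approximability of Rank-1 Factorization with Missing Entries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how closely a polynomial-time algorithm can fit a rank-one matrix, in least squares, to an arbitrary set of arbitrarily perturbed entries. Suppose first that the data are nonnegative, that the true matrix is positive, and that no revealed entry exceeds its true value by more than a known factor $c$. We give a randomized algorithm whose expected squared residual is $O(\log c/\log\log c)$ times that of the true matrix, whatever the dimensions and the mask. Under the Unique Games Conjecture, we show that improving this ratio by more than a factor $2^{O(\log^* c)}$ is NP-hard. We then drop all assumptions. For $b$-bit data and weights, with $N$ rows and columns in total, a second randomized algorithm has ratio $\exp(O(\sqrt{\log N\log\log N}))\log(2b)$. Both guarantees include an arbitrarily small additive tolerance.

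## 1 Introduction

The best rank-one approximation of a fully observed matrix is given by its singular value decomposition. When entries are missing, the problem is NP-hard [2]. We ask how much must be lost in polynomial time.

Our starting point is the work of Hendrickx, Olshevsky and Saligrama [1], who estimate a positive rank-one matrix $A^0$ from perturbed entries $A^R_{ij}=A^0_{ij}+\Delta_{ij}$ on an arbitrary mask. Their weighted log least squares method is minimax optimal as $\Delta\to0$. For larger disturbances their bound acquires three extra factors. They prove that two of them are unavoidable for consistent algorithms. The third is a constant $c$ such that $A^R_{ij}\le cA^0_{ij}$ on the mask, which they tentatively attribute to the use of logarithms.

We show that this parameter governs the computational cost of fitting the data. An exact least squares solver reaches a squared residual of at most $\|\Delta\|_F^2$ for every $c$. In polynomial time, we reach $O(\log c/\log\log c)\|\Delta\|_F^2$ (Theorem 1). Under the Unique Games Conjecture, this is optimal up to a factor $2^{O(\log^*c)}$, where $\log^*$ is the iterated logarithm (Theorem 2).

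The lower bound rules out a constant ratio for the general problem. We show that a subpolynomial ratio is nevertheless achievable for arbitrary signs, weights and masks (Theorem 3). To our knowledge, the literature contains no multiplicative guarantee for the general problem with a rank-one output.

### 1.1 Motivating Example: A Case Against Linearization

Consider the fully revealed matrix
$$A^R=\begin{pmatrix}H&2\\1&H\end{pmatrix},\qquad H\to\infty.$$
The constant matrix with entries $H$ has squared residual below $2H^2$, and it has $c=1$. The method of [1] distributes the logarithmic inconsistency $\ln(H^2/2)$ over the entries in proportion to $(A^R_{ij})^{-2}$. It returns $\hat A_{21}=H^{8/5+o(1)}$, so its approximation ratio is unbounded.

The reason is an asymmetry of the loss in logarithmic coordinates. Overestimating an entry has exponential cost, while underestimating it has bounded cost. A good fit must therefore decide which entries to abandon. All three of our results concern this decision.

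## 2 Related Work

Rank-one completion on arbitrary masks has been approached through logarithms and path estimators [1, 5, 6] and through semidefinite programming [3, 4]. These works prove recovery and stability bounds, not approximation ratios. Gillis and Glineur [2] prove NP-hardness at inverse polynomial accuracy. Relative-error algorithms are known for weight matrices of low rank [7], and further guarantees are known when the output may have larger rank [8, 9].

Our first algorithm uses angular synchronization [10] as a subroutine. Our lower bound assumes Khot's conjecture [11], of which a proof has recently been announced [12]. It follows the standard dictatorship-test framework [15, 16]. Its cyclic labels and subcubes are inspired by the tests for feedback vertex set in [13, 14]. We need a quantitatively stronger test, because the logarithm of its inverse rejection probability multiplies $\log c$. Lemma D.2 adapts the recursion used for private interior points [17, 18].

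Our second algorithm reduces the problem to discarding difference constraints. That problem has been studied from the parameterized viewpoint [19], and special cases have approximation algorithms with polynomial ratios [20, 21]. We use the Sherali–Adams relaxation [22], the random shifts of Miller, Peng and Xu [23], and potential scaling as in [24].

## 3 Problem Statement

We are given a mask $\Omega\subset I_x\times I_y$, rational values $a_e=A^R_{ij}$ and rational weights $w_e>0$ for $e=(i,j)\in\Omega$. Let $N=|I_x|+|I_y|$ and
$$F(A)=\sum_{e\in\Omega}w_e(A_e-a_e)^2,\qquad \mathrm{OPT}=\inf_{\operatorname{rank}A\le1}F(A).$$
With unit weights, $F(A^0)=\|\Delta\|_F^2$. We call $A^0$ **$c$-admissible** if it is positive, has rank one, and satisfies $a_e\le cA^0_e$ on $\Omega$.

A positive rank-one matrix has the form $A_{ij}=e^{u_i-u_j}$. If $a_e>0$, the term of $F$ indexed by $e$ equals $q_e\phi(t_e(u))$, where
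$$q_e=w_ea_e^2,\qquad t_e(u)=u_i-u_j-\ln a_e,\qquad \phi(t)=(e^t-1)^2.$$
We have $\phi(t)\ge\frac13\min(1,t^2)$ for all $t$, and $\phi(t)\le\min(1,t^2)$ for $t\le0$.

**Tolerance:** The infimum need not be attained, so the input includes a rational tolerance $\zeta>0$. Convex programs are solved, and real numbers evaluated, to polynomially many bits. We absorb these rounding errors in $\zeta$. The letter $C$ denotes absolute constants.

## 4 A synchronization-based algorithm

### 4.1 Algorithm Description

Assume $a_e\ge0$. Let $L=\ln c$ and $p=\lceil\frac18\ln L\rceil$. We first replace $\phi$ by the convex, Huber-type function
$$\psi(t)=\begin{cases}\phi(t)&t\ge0,\\ t^2&-1/L\le t\le0,\\ 2|t|/L-1/L^2&t\le-1/L.\end{cases}$$
The resulting solution may underestimate many entries that $A^0$ fits well. We then estimate the required correction modulo $p$, and convert it into a real correction with a sawtooth.

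For $0<\eta\le\frac12$, let $s_\eta$ be the $p$-periodic function that equals $\theta$ for $\theta\in[0,(1-\eta)p]$ and decreases linearly to $0$ on $[(1-\eta)p,p]$. For $Z\in\mathbb C$, put
$$H_\eta(Z)=\min(1,\sqrt p\,|Z|)\;s_\eta\!\left(\tfrac{p}{2\pi}\arg Z\right)\in[0,p].$$

**Algorithm 1**

1. Minimize $\Psi(u)=\sum_{a_e>0}q_e\psi(t_e(u))+\sum_{a_e=0}w_e e^{2(u_i-u_j)}$. Let $d_e=(-t_e(u)-1/L)_+$.
2. Over complex unit vectors $v_i$, minimize $\sum_{a_e>0}q_e\|v_i-e^{2\pi\mathrm i d_e/p}v_j\|^2$. This is a semidefinite program.
3. Let $Z_i=g^*v_i$ for a standard complex Gaussian vector $g$. Draw $\eta$ uniformly from $\{2^{-1},\dots,2^{-p}\}$.
4. Return $\hat A_{ij}=e^{\hat u_i-\hat u_j}$, where $\hat u_i=u_i+H_\eta(Z_i)$.

### 4.2 Accuracy Results

**Theorem 1.** *Let the data be nonnegative and let $c\ge16$ be given. Algorithm 1 runs in polynomial time, and for every $c$-admissible $A^0$,*
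$$\mathbb E\,F(\hat A)\le C\,\frac{\ln c}{\ln\ln c}\,\big(F(A^0)+\zeta\big).$$

In particular, the theorem applies with $c=\max(16,\bar\alpha/\underline\alpha)$ when the true and revealed entries lie in $[\underline\alpha,\bar\alpha]$, which is the second setting of [1]. The proof is in Appendix A.

## 5 Fundamental lower bounds

**Theorem 2.** *Assume the Unique Games Conjecture. For every sufficiently large constant $c$, the following problem is NP-hard. Given a mask, nonnegative data, unit weights and a number $\Gamma>0$, distinguish between these cases:*

*(a) some $c$-admissible $A^0$ has $F(A^0)\le\Gamma$;*

*(b) $\displaystyle \mathrm{OPT}\ge\frac{\ln c}{\ln\ln c}\,2^{-C\log^*c}\;\Gamma$.*

Case (b) covers all real rank-one matrices, so it does not help to return one that is not admissible.

The hard instances have solutions of the form $\Lambda^{x}$, with $x$ a label in $\mathbb Z_k$. Such a solution abandons a fraction $O(1/k)$ of the weight, where the label wraps around. Other solutions could try to average many labels. We exclude them using one-sided jumps at all $\log k$ scales. In the Gaussian limit, the noise of these jumps is at least a fraction of order $1/\log k$ of their drift. A margin $\ln\Lambda$ of roughly $\log k$ then suffices, which gives a gap $k$ with $\ln c$ roughly $k\log k$. The proof is in Appendix B.

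## 6 An algorithm for arbitrary data

### 6.1 Algorithm

Signs and magnitudes can be treated separately at the price of a constant factor. Each term of the magnitude loss is a quasi-convex function of $u_i-u_j$. It is therefore comparable to a sum of penalties for violated difference constraints.

**Algorithm 2**

1. Choose the signs of the factors by approximately solving a system of equations modulo 2.
2. For each guess $\Gamma=2^k\zeta$ of the optimum, cap the very large weights and replace the magnitude loss by difference constraints.
3. Solve these approximately by repeatedly rounding a linear relaxation.
4. Restore the large weights by a box-constrained version of the log least squares method of [1]. Return the best matrix found.

Appendix C specifies each step.

### 6.2 Accuracy Results

**Theorem 3.** *Let the data, the weights and $\zeta$ have at most $b$ bits each, and let $N\ge16$. Algorithm 2 runs in polynomial time. With probability at least $1/2$, its rank-one output satisfies*
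$$F(\hat A)\le\gamma\,(\mathrm{OPT}+\zeta),\qquad\gamma=\exp\!\big(C\sqrt{\log N\log\log N}\big)\log(2b).$$

Repetition makes the failure probability arbitrarily small. A good fit also controls the unrevealed entries. For a positive rank-one $A^0$, let $\omega(A^0,\epsilon)$ be the supremum of $\|A-A^0\|_F$ over positive rank-one $A$ with $\|(A-A^0)_\Omega\|_F\le\epsilon$. As in [1], an algorithm is *consistent* if it returns the rank-one completion whenever the data have exactly one.

**Corollary 1.** *Take unit weights, nonnegative data and a mask whose bipartite graph is connected. With probability at least $1/2$, Algorithm 2 satisfies*
$$\|\hat A-A^0\|_F\le\omega\Big(A^0,\,2\sqrt{\gamma(\|\Delta\|_F^2+\zeta)}\Big).$$
*The worst-case error of any consistent algorithm over $\|\Delta\|_F\le\epsilon$ is at least $\omega(A^0,\epsilon)$.*

*Proof.* For nonnegative data we choose all signs positive, and the first claim is the triangle inequality on $\Omega$. For the second, reveal $A_\Omega$ for each $A$ in the definition of $\omega$. □

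## 7 Discussion and Conclusions

Under the Unique Games Conjecture, the best polynomial-time ratio against $c$-admissible matrices is $\log c/\log\log c$, up to a factor $2^{O(\log^*c)}$. Without assumptions, the ratio is $N^{o(1)}$ for data of polynomial bit length.

Three questions remain. We do not know whether the iterated logarithm is needed. We have not determined the best dependence on $N$. Finally, our algorithms solve semidefinite or large linear programs, and we do not know whether their guarantees are attainable in the near-linear time of [1].

## A Accuracy proof for the synchronization-based algorithm

Write $A^0_{ij}=e^{u^*_i-u^*_j}$, $t_e^*=t_e(u^*)$ and $\Gamma=F(A^0)+\zeta$. Sums involving $q_e$ run over the entries with $a_e>0$.

**Step 1.** The minimization can be restricted to a box of polynomial width. Indeed, shrinking all larger gaps between consecutive sorted coordinates to a large polynomial value can increase only terms with $a_e=0$, and these remain negligible.

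Admissibility gives $t^*_e\ge-L$, and $\psi\le6\phi$ on $[-L,\infty)$. Hence $\Psi(u)\le6\Gamma$. Let $r_e=t_e(u)+d_e$. In each of the three cases defining $\psi$, we have $\psi(t_e(u))\ge\phi(r_e)+2d_e/L$. Therefore
$$\sum q_e\phi(r_e)\le6\Gamma,\qquad\sum q_ed_e\le3L\Gamma.\tag{1}$$

**Step 2.** For the scalars $v_i=e^{2\pi\mathrm i(u_i^*-u_i)/p}$,
$$|v_i-e^{2\pi\mathrm id_e/p}v_j|^2=|e^{2\pi\mathrm i(t_e^*-r_e)/p}-1|^2\le C\big(\phi(t^*_e)+\phi(r_e)\big).$$
So the semidefinite program has value at most $C\Gamma$.

**Rounding.** The entries with $a_e=0$ cost at most $6e^{2p}\Gamma$ in total. For $a_e>0$, let $Z'=e^{2\pi\mathrm id_e/p}Z_j$, and write $t_e(\hat u)=r_e+E_e-D_e$ with
$$E_e=H_\eta(Z_i)-H_\eta(Z'),\qquad D_e=d_e-H_\eta(Z')+H_\eta(Z_j).$$
We have $|E_e|\le p$. Also $D_e\ge0$, because $s_\eta'\le1$. Applying the identity $e^{a+b}-1=e^b(e^a-1)+(e^b-1)$ twice gives
$$\phi(t_e(\hat u))\le4e^{2p}\big(\phi(r_e)+E_e^2\big)+2\min(1,D_e^2).\tag{2}$$

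The function $H_\eta$ is $Cp^{3/2}/\eta$-Lipschitz, and $\mathbb E|Z_i-Z'|^2=\|v_i-e^{2\pi\mathrm id_e/p}v_j\|^2$. So the first term of (2) contributes at most $Ce^{2p}p^34^p\Gamma\le C\sqrt L\,\Gamma$ in expectation.

For the second term, $\theta=\frac p{2\pi}\arg Z_j$ is uniform modulo $p$. The number $D_e$ is a convex combination of $d_e$ and
$$D'=d_e-s_\eta(\theta+d_e)+s_\eta(\theta)\in[0,d_e/\eta].$$
It equals $D'$ unless $|Z_j|^2<1/p$, an event of probability at most $1/p$. Moreover, $D'=0$ unless $[\theta,\theta+d_e]$ meets a decreasing part of $s_\eta$, an event of probability at most $\eta+d_e/p$. For fixed $\eta$, this gives
$$\mathbb E\min(1,D_e^2)\le\frac{2d_e}p+\min\Big(\eta,\frac{d_e^2}\eta\Big).$$
The last term sums to at most $4d_e$ over dyadic $\eta$. Averaging over the $p$ values of $\eta$ gives the bound $6d_e/p$. By (1),
$$\mathbb EF(\hat A)\le C(\sqrt L+L/p)\Gamma,$$
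which proves Theorem 1. □

## B Lower Bounds: proof of Theorem 2

### B.1 Standard tools

A unique game consists of a distribution on the edges $(u,v)$ of a bipartite graph, and permutations $\pi_{uv}$ of $[J]$. A labeling $\ell$ satisfies an edge if $\pi_{uv}(\ell(v))=\ell(u)$. The conjecture states that for each $\varepsilon'>0$ there is a $J$ for which it is NP-hard to distinguish value at least $1-\varepsilon'$ from value at most $\varepsilon'$.

On a finite product probability space, the influence of a coordinate on $f$ is the expected variance of $f$ in that coordinate. Let $N_\varepsilon f$ be the average of $f$ after resampling each coordinate independently with probability $\varepsilon$. If $f$ is $[0,1]$-valued, the influences of $N_\varepsilon f$ sum to at most $1/\varepsilon$.

Expand $f$ multilinearly in an orthonormal basis of the mean-zero functions of each coordinate. Let $Q_f$ be the same polynomial in independent standard Gaussian variables. We use the following consequence of [16, Theorem 3.20].

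*For a fixed base space and $\varepsilon,\eta>0$, there is $\iota>0$, independent of $J$, with this property: if $\bar f$ is $[0,1]$-valued and all influences of $f=N_\varepsilon\bar f$ are at most $\iota$, then the negative part of $Q_f$ has $L^2$ norm at most $\eta$.*

### B.2 The test

Let $k=2^h$ be large, let $K_t=2^{O(\log^*t)}$ be the constant of Lemma D.2, and set
$$t=k^2,\qquad r^2=64hK_t^2,\qquad W=\lceil50e^{4r^2}\rceil,\qquad\Lambda=8kW.$$
Draw independently a uniform $z\in\mathbb Z_k$, a uniform bit $\beta$, and a jump $\xi$ with
$$\Pr[\xi=2^l]=\frac{2^{-l}}{2h}\quad(0\le l<h),\qquad\xi=0\text{ otherwise}.$$
Thus $\mathbb E\xi=1/2$. Define the column symbol, the lower row symbol and the upper row symbol by
$$b=(z,\xi),\qquad x=z-\beta\xi,\qquad x'=z+1\pmod k.$$
Both $x$ and $x'$ are uniform. We use the same letters for words of $J$ independent copies.

**Lemma B.1.** *For each $\varepsilon\in(0,1)$ there is $\iota=\iota(k,\varepsilon)>0$ with the following property. Let $(\bar f_\tau)_{\tau=0}^t$ and $(\bar g_\tau)_{\tau=0}^t$ be families of nonnegative functions, each summing to one, on row words and column words respectively. Let $f_\tau=N_\varepsilon\bar f_\tau$, $g_\tau=N_\varepsilon\bar g_\tau$ and $f_{\ge\tau}=\sum_{\sigma\ge\tau}f_\sigma$. If*
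$$\sum_{\tau\ge1}\mathbb E f_\tau(x')g_\tau(b)\ge0.99,\qquad\sum_{\tau\ge1}\mathbb E f_{\ge\tau}(x)g_\tau(b)\le\frac4W,\tag{3}$$
*then some $f_\tau$ or $g_\tau$ has an influence larger than $\iota$.*

*Proof.* Suppose that all influences are at most $\iota$.

*Passing to Gaussian space.* Let $(\mathbf x,\mathbf b,\mathbf x')$ be jointly Gaussian, with the same covariance as the basis functions of $(x,b,x')$. By multilinearity, replacing each function by its polynomial $Q$ preserves (3).

The $Q_{f_\tau}$ sum to one and have small negative parts. They are therefore close in $L^2$ to $(Q_{f_\tau})_+/\sum_\sigma(Q_{f_\sigma})_+$, and the same holds for $g$. We rename these normalized functions $f_\tau$ and $g_\tau$. For small $\iota$, they satisfy (3) in Gaussian space with the constants $0.9$ and $5/W$.

*Covariances.* The relevant operators act separately on each coordinate and are diagonal in the characters $1\le|j|\le k/2$ of $\mathbb Z_k$. The conditional covariance $S$ of $\mathbf x$ given $\mathbf b$ has eigenvalues
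$$s_j=1-\mathbb E\Big|\frac{1+e^{2\pi\mathrm ij\xi/k}}2\Big|^2=\mathbb E\sin^2(\pi j\xi/k)<1.$$
Considering only the $l$ with $k/4<|j|2^l\le k/2$ gives $s_j\ge|j|/(2kh)$.

The cross-covariance $T$ of $\mathbf x$ and $\mathbf x'$ has eigenvalues $\mathbb Ee^{2\pi\mathrm ij(1+\beta\xi)/k}$. Since $\mathbb E(1+\beta\xi)=5/4$, their imaginary parts are at most $8|j|/k$ in absolute value. Hence
$$\|S^{-1/2}(T-T^\top)S^{-1/2}\|\le32h.\tag{4}$$

Let $\rho=(I-S)^{1/2}$, and let $Pf(y)=\mathbb Ef(\rho y+S^{1/2}\mathbf g)$ for a standard Gaussian $\mathbf g$. With a fresh standard Gaussian $\mathbf g'$, define
$$\mathbf y=\rho^{-1}\mathbb E[\mathbf x\mid\mathbf b],\qquad\mathbf y'=\rho\mathbf x'+S^{1/2}\mathbf g'.$$
Both vectors are standard Gaussian, and
$$\mathbb E[f(\mathbf x)\mid\mathbf b]=Pf(\mathbf y),\qquad\mathbb E[f(\mathbf x')\mid\mathbf y']=Pf(\mathbf y').$$
Since $\mathbf x'$ is a linear function of $\mathbf b$, the cross-covariance of $\mathbf y$ and $\mathbf y'$ is $\rho^{-1}T\rho=T$.

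*A smooth choice of level.* Define a probability measure $\pi_y$ on $\{0,\dots,t\}$ by
$$\pi_y[\tau,t]=\operatorname{clip}_{[0,1]}\Big(2-\tfrac1r\sqrt{\ln(1/Pf_{\ge\tau}(y))}\Big),\qquad1\le\tau\le t.$$
This quantity is $1$ if $Pf_{\ge\tau}(y)\ge e^{-r^2}$, and $0$ if $Pf_{\ge\tau}(y)\le e^{-4r^2}$. By Lemma D.1 it is $1/r$-Lipschitz for the norm $\|S^{-1/2}\cdot\|$. Lemma D.2 provides measures $\nu_y$, supported in the convex hull of the support of $\pi_y$, with
$$\sum_\tau\|S^{1/2}\nabla\nu_y(\tau)\|\le K_t/r\quad\text{almost everywhere}.\tag{5}$$
Consider the antisymmetric function
$$\mathcal K(y,y')=\sum_{\sigma,\sigma'}\operatorname{sign}(\sigma'-\sigma)\,\nu_y(\sigma)\nu_{y'}(\sigma')\in[-1,1].$$

*Its mean is large.* Draw $\tau$ with probabilities $g_\tau(\mathbf b)$ and, independently, $\tau'$ with probabilities $f_{\tau'}(\mathbf x')$. We have three estimates.

- With probability at least $0.9$, $\tau=\tau'\ge1$.
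- By Markov's inequality, the event that $\tau\ge1$ and $Pf_{\ge\tau}(\mathbf y)>e^{-4r^2}$ has probability at most $5e^{4r^2}/W\le0.1$.
- The map $\sigma\mapsto Pf_{\ge\sigma}(\mathbf y')$ is the tail function of $\tau'$ given $\mathbf y'$. So $Pf_{\ge\tau'}(\mathbf y')<e^{-r^2}$ has probability at most $e^{-r^2}\le0.05$.

Thus, with probability at least $3/4$, the measure $\nu_{\mathbf y}$ lives below $\tau$ while $\nu_{\mathbf y'}$ lives on $[\tau,t]$. Hence $\mathbb E\mathcal K(\mathbf y,\mathbf y')\ge1/2$.

*Its mean is small.* Replacing the cross-covariance $T$ by $T^\top$ changes the sign of $\mathbb E\mathcal K$. Along the segment from $T^\top$ to $T$, Gaussian integration by parts shows that the derivative of $\mathbb E\mathcal K$ is
$$\mathbb E\sum_{\sigma,\sigma'}\operatorname{sign}(\sigma'-\sigma)\,\nabla\nu_{\mathbf y}(\sigma)^\top(T-T^\top)\nabla\nu_{\mathbf y'}(\sigma').$$
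By (4) and (5), $2\,\mathbb E\mathcal K\le32hK_t^2/r^2=1/2$. This is a contradiction. □

### B.3 The reduction

Fix a rational $\varepsilon>0$ with $6\varepsilon(1+W)\Lambda^{2k}\le1/(4k)$, and take a unique game with $\varepsilon'\le\varepsilon$ sufficiently small. Create rows $(v,x)$ and columns $(v,b)$ for all right vertices $v$ and all words.

To *read* a word at $u$, resample each coordinate with probability $\varepsilon$, choose a random neighbor $v$ of $u$, compose the word with $\pi_{uv}$, and take the corresponding row or column of $v$. Draw $u$ and $(x,b,x')$, and read the three words independently. For a given rank-one matrix, let $X$, $Y$ and $X'$ be the values of its factors at the positions read. The objective is
$$\Phi=\mathbb E(X'Y-1)^2+W\,\mathbb E(XY)^2+\Lambda^{-2k}\,\mathbb EX^2\;\mathbb EY^2.$$
This is a sum of polynomially many terms $w(X_iY_j-a)^2$ with $a\in\{0,1\}$.

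**Completeness.** Take a labeling of value at least $1-\varepsilon$, and identify $\mathbb Z_k$ with $\{0,\dots,k-1\}$. Give row $(v,x)$ the value $\Lambda^{x_{\ell(v)}}$. If $b_{\ell(v)}=(z,\xi)$, give column $(v,b)$ the value $\Lambda^{-z-1}$ when $\xi\le z<k-1$, and $\Lambda^{-k}$ otherwise. All products lie in $[\Lambda^{-k},\Lambda^{k-2}]$.

Except with probability $6\varepsilon$, all three readings use the unchanged coordinate $\ell(u)$. In that case $XY\le1/\Lambda$ and $X'Y\in(0,1]$. Moreover, $X'Y=1$ unless $z<\xi$ or $z=k-1$, which has probability at most $3/(2k)$. Hence
$$\Phi\le\frac3{2k}+W\Lambda^{-2}+6\varepsilon(1+W)\Lambda^{2k}+\Lambda^{-4}\le\frac2k.$$

**Soundness.** Suppose that some real factors have $\Phi\le\delta_0=10^{-12}$. Normalize them so that $\mathbb EX^2=1$. Then $\mathbb EY^2\le\Lambda^{2k}$. Except with probability $10^{-4}+2\Lambda^{-2}$,
$$|X'Y-1|\le10^{-4},\qquad|X'|\le\Lambda,\qquad|Y|\le\Lambda^{k+1}.$$
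On this event, $\log_2|X'|$ and $-\log_2|Y|$ differ by at most $2\cdot10^{-4}$. Their absolute values are at most $(k+2)\log_2\Lambda$, which is less than $t/2-2$ for large $k$.

For $\theta\in[0,1]$, give each row the level $\lfloor\log_2|X|+\theta\rfloor+t/2$, and each column the level $\lfloor-\log_2|Y|+\theta\rfloor+t/2$. Use level $0$ if the result is undefined or outside $\{1,\dots,t\}$.

For some $\theta$, the upper row and the column have the same nonzero level with probability at least $1-10^{-3}$. If the column has a nonzero level and the lower row has at least that level, then $|XY|>1/2$. This has probability at most $4\delta_0/W\le1/W$.

For each $u$, let $\bar f_\tau$ and $\bar g_\tau$ be the permuted level indicators, averaged over the neighbors of $u$. By Markov's inequality, (3) holds with probability at least $1/2$ over $u$. Label each such $u$ by the influential coordinate given by Lemma B.1.

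Influence is convex. So for a fraction at least $\iota/2$ of the neighbors $v$, the corresponding coordinate has influence at least $\iota/2$ on a smoothed level indicator of $v$. Each $v$ has at most $4(t+1)/(\iota\varepsilon)$ such coordinates. Choosing one at random satisfies an expected fraction at least $\iota^2\varepsilon/(16(t+1))$ of the edges. If $\varepsilon'$ is smaller than this, games of value at most $\varepsilon'$ force $\Phi>\delta_0$.

**Removing the weights.** For each term $w(X_iY_j-a)^2$, choose a positive rational $\omega$ with $w\le\omega^2\le4w$. Add a new row $i'$ and a new column $j'$, and reveal
$$A^R_{ij'}=H,\qquad A^R_{i'j'}=H\omega,\qquad A^R_{i'j}=a\omega,$$
where $H=10^8\max(1,1/\omega)$. No other entries are revealed.

In the completeness case, take $X_{i'}=\omega X_i$ and $Y_{j'}=H/X_i$. This gives a $\Lambda^k$-admissible matrix with $F\le8/k$.

Conversely, $F\le1$ forces $\omega X_i=(1+\eta)X_{i'}$ with $|\eta|\le10^{-7}$. Then
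$$\omega(X_iY_j-a)=(1+\eta)(X_{i'}Y_j-a\omega)+\eta a\omega.$$
The terms with $a=1$ have total weight one, so $\Phi\le3F+8\cdot10^{-14}$. In the soundness case, $\mathrm{OPT}\ge\delta_0/4$.

The gap is therefore $\Omega(k)$, while $\ln\Lambda^k=O(k\log k\cdot K_{k^2}^2)$. Taking the largest power of two $k$ with $\Lambda^k\le c$ proves Theorem 2. □

## C Accuracy proofs for arbitrary data

The main ingredient is the following result, proved in Sections C.2–C.4.

**Proposition C.1.** *Consider constraints $u_j-u_i\le B_e$ on $N\ge16$ variables, with integers $|B_e|\le B$, where $B\ge1$, and costs $\kappa_e\ge0$. In expected polynomial time one can find $u$ for which the expected cost of the violated constraints is at most*
$$\gamma_0=\exp\!\big(C\sqrt{\log N\log\log N}\big)\log(2B)$$
*times the minimum.*

### C.1 Proof of Theorem 3

One of $O(b+\log N)$ guesses satisfies $\mathrm{OPT}<\Gamma\le2(\mathrm{OPT}+\zeta)$. Fix a rank-one $A^*$ with $F(A^*)\le\Gamma$ and no zero entry, and write $|A^*_{ij}|=e^{u^*_i-u^*_j}$.

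**Signs.** For $z\ne0$, the quantity $(z-a)^2$ is within absolute constant factors of
$$(|z|-|a|)^2+a^2\,\mathbf 1[za<0].$$
Choosing the signs thus amounts to minimizing the weight $q_e$ of violated two-variable equations modulo 2. This problem has a polynomial-time $O(\log N)$-approximation [25]. It remains to fit $|a_e|$ by a positive matrix, so assume $a_e\ge0$.

**Discretization.** Let $K=(Nb)^{K_0}$ for a large absolute integer $K_0$. Call $e$ *heavy* if $q_e>K\Gamma$, and lower the weight of each heavy entry to $\tilde w_e=K\Gamma/a_e^2$. Keep $\tilde w_e=w_e$ for the other entries. Let $\tilde F$ be the resulting objective.

Let $\theta_k=4^k\Gamma/N^2$, and define the interval
$$I_{e,k}=\{z:\tilde w_e(e^z-a_e)^2\le\theta_k\}.$$
Its endpoints are $\ln(a_e\pm s)$, where $s=\sqrt{\theta_k/\tilde w_e}\ge a_e/(N\sqrt K)$. The lower endpoint is $-\infty$ if $s\ge a_e$. Passing from $k$ to $k+1$ moves each finite endpoint outward by at least $1/(4NK)$.

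We can therefore choose an interval $J_{e,k}$ between $I_{e,k}$ and $I_{e,k+1}$ whose finite endpoints are multiples of $1/(8NK)$. A finite lower endpoint is needed only if $a_e>2s$, so these endpoints can be taken of size $O(b+\log K)$.

Impose $u_i-u_j\in J_{e,k}$ with cost $\theta_k$, for $k$ from $0$ up to the first index with $\theta_k\ge K\Gamma$. After scaling, these are difference constraints with $\log B=O(\log(Nb))$.

The vector $u^*$ has violation cost at most $\frac43\tilde F(u^*)\le\frac43\Gamma$. With probability at least $3/4$, Proposition C.1 gives a $u$ of cost at most $6\gamma_0\Gamma<K\Gamma$. This $u$ satisfies all top-level constraints. If $k$ is the first level satisfied by $e$, the loss of $e$ is at most $\theta_{k+1}$, which equals $16\theta_{k-1}$ when $k\ge1$. Hence
$$\tilde F(u)\le96\gamma_0\Gamma+4\Gamma\le100\gamma_0\Gamma.$$

**Restoring the weights.** For large $K_0$, each heavy entry satisfies $|t_e(u)|,|t_e(u^*)|\le1/(4N^2)$. Let $h=u^*-u$. Let $U$ be the union, over heavy entries $(i,j)$, of the intervals between $h_i$ and $h_j$. Its measure is at most $1$. Define
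$$u'_i=u_i+\operatorname{Leb}\big(U\cap(-\infty,h_i]\big).$$
Every difference $u'_i-u'_j$ lies between $u_i-u_j$ and $u^*_i-u^*_j$. On heavy entries it equals the latter. By quasi-convexity, $F(u')\le\tilde F(u)+\Gamma$.

Now $u'$ lies in the box $u+[0,1]^N$. On this box, each term with $a_e>0$ and $|t_e(u)|\le2$ is within constant factors of $q_et_e^2$. Every other term varies by at most a constant factor. Minimizing the sum of these quadratics over the box is a convex program, and it yields $F\le C\gamma_0\Gamma$.

Stopping the procedure of Proposition C.1 at four times its expected running time loses probability at most $1/4$. This proves Theorem 3. □

### C.2 Scaling

View each constraint as an arc $e=(i,j)$. Given integer lengths $\ell_e\ge0$, consider distributions on $\{0,\dots,N-1\}^T$, one for each set $T$ of at most three nodes, with consistent marginals. They form a polytope of polynomial size. In Sections C.2–C.4, probabilities involving $u$ refer to these distributions, and never involve more than three nodes. Put
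$$\varepsilon_e=\Pr[u_j-u_i\ge\ell_e].$$

**Proposition C.2.** *There are $\alpha,\beta\le\exp(C\sqrt{\log N\log\log N})$ for which one can compute, in expected polynomial time, a random $f$ such that for every arc,*
$$\Pr[f_j-f_i>\alpha\ell_e-1]\le\beta\varepsilon_e.$$

*Proof of Proposition C.1.* Maintain a vector $v$ and a number $w>0$ such that $v_j-v_i\le B_e+w$ on all arcs not yet discarded. Start from $v=0$ and $w=B$. In each round, set
$$\ell_e=\lfloor2(B_e+w-v_j+v_i)/w\rfloor.$$
Let $u^*$ be optimal. On the arcs that it satisfies, $2(u^*-v)/w$ has increments below $\ell_e-1$. So these arcs have no negative cycle for the lengths $\ell_e-1\ge-1$. Shortest paths give a solution in $\{0,\dots,N-1\}$ with increments at most $\ell_e-1$ on them. The minimum of $\sum\kappa_e\varepsilon_e$ over the polytope is thus at most the optimal cost.

Apply Proposition C.2 to a minimizer, discard the arcs that fail, and replace $v$ by $v+wf/(2\alpha)$. The invariant now holds with $w(1-1/(2\alpha))$.

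After $O(\alpha\log(NB))$ rounds, $w<1/N$. By integrality, the remaining arcs have no negative cycle for the lengths $B_e$, so they can all be satisfied. Each round costs at most $\beta$ times the optimum in expectation. □

### C.3 Rounding a Lipschitz function

Set
$$d=\lceil\sqrt{\log N/\log\log N}\rceil,\qquad M=2\lfloor N^{1/d}\rfloor+2,\qquad\lambda=\lceil\log_2(2N)\rceil.$$
Then $(M/2)^d>N$. For $t>0$ and $0<p\le1$, define
$$D_{t,p}(i,j)=\int_0^t\min\big(1,\Pr[u_j-u_i>s]/p\big)\,ds.$$
A *directed metric* is a nonnegative function that vanishes on the diagonal and satisfies the triangle inequality.

**Lemma C.1.** *Each $D_{t,p}$ is a directed metric, and $D_{t,p}(e)\le\ell_e+t\varepsilon_e/p$ on arcs. The directed metric*
$$E_{t,p}=\max\big(D_{t,p},\;D_{t/M,p}+D_{t,p/M}/M\big)$$
*is at most $2D_{t,p}$. It equals the second expression whenever $D_{t,p}\le t/M^2$.*

*Proof.* Let $Y_{ij}=\min((u_j-u_i)_+,t)$. As in [26],
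$$D_{t,p}(i,j)=\min_{z\ge0}\{z+\mathbb E(Y_{ij}-z)_+/p\}.$$
The triangle inequality follows from $Y_{ik}\le Y_{ij}+Y_{jk}$ by adding the two minimizers. The arc bound and $E_{t,p}\le2D_{t,p}$ follow directly from the integral.

If $D_{t,p}(i,j)\le t/M^2$, then $\Pr[u_j-u_i>t/M]\le p/M$. The part of the integral beyond $t/M$ is then at most $D_{t,p/M}(i,j)/M$. □

**Lemma C.2.** *Let $a,h\ge0$ be integers and $s=a+h$. Let $t\le M^a$ and $0<\delta\le M^{-2}$, and let $H$ be a set of fewer than $(M/2)^h$ nodes. Suppose that $g_j-g_i\le D_{t,p}(i,j)$ for all $i,j\in H$. One can construct a random $f$ on $H$ such that $|f-g|\le\delta t$ always holds and, for each arc inside $H$,*
$$\Pr[f_j-f_i>2\cdot8^s\ell_e]\le M(1500\lambda)^s\frac{\varepsilon_e}{\delta p}.$$

*Proof.* We use induction on $s$. If $h=0$, then $H$ is empty.

If $a=0$, let $f=\delta t\lfloor g/(\delta t)+\theta\rfloor$ with $\theta$ uniform in $[0,1]$. All increments are at most $t+\delta t\le2$, which handles $\ell_e\ge1$. If $\ell_e=0$, then $f_j>f_i$ has probability at most $\varepsilon_e/(\delta p)$.

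Now let $a,h\ge1$, and put $\delta'=\delta/(112\lambda)$. Apply Lemma D.3 with $E=E_{t,p}$ and $R=\delta t/\lambda=112\delta't$. On each cluster $C_r$, Lemma C.1 gives
$$E(r,\cdot)=g'+g''/M,\qquad g'=D_{t/M,p}(r,\cdot),\quad g''=D_{t,p/M}(r,\cdot).$$

*Construction.* Round $g'$ recursively to $f'$, with parameters $(a-1,h,t/M,p,\delta')$.

For $g''$, let $\tau=12\delta't$, and partition $C_r$ according to $\lfloor g''/\tau\rfloor\bmod M$. At least half of the residue classes contain at most $2|C_r|/M$ nodes. Choose one of these uniformly and call it $H''$. Each node is selected with probability at most $2/M$. Call the intervals $[n\tau,(n+1)\tau)$ with the chosen residue *slabs*.

Round $g''$ recursively to $f''$ on $H''$, with parameters $(a,h-1,t,p/M,\delta')$. Put $f''=g''$ on the rest of $C_r$.

Let $\Sigma$ be continuous, with slope $3$ on the middle third of each slab and slope $0$ elsewhere, and normalized so that $|\Sigma(y)-y/M|\le\tau$. Set $f^r=f'+\Sigma(f'')$. Then
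$$|f^r-E(r,\cdot)|\le14\delta't=R/8.$$
Lemma D.3 combines the $f^r$ into a function $f$ with $|f-g|\le\delta t$.

*Increments.* We may assume $\varepsilon_e\le\delta'p/M$, since otherwise the claimed probability bound exceeds one. Let $A=2\cdot8^{s-1}$, and suppose that no recursive call fails on $e$. We first show that $\Sigma(f'')$ increases by at most $3A\ell_e$ along $e$, in any cluster containing $e$.

This is clear if $e$ lies inside $H''$. Otherwise, $f''$ is outside the slabs at one endpoint. So $\Sigma(f'')$ can increase only if $f''_j-f''_i\ge\tau/3$. On the other hand,
$$f''_j-f''_i\le\ell_e+Mt\varepsilon_e/p+\delta't\le\ell_e+\tau/6.$$
Together these give $f''_j-f''_i\le2\ell_e$, so the increase is at most $6\ell_e\le3A\ell_e$.

Thus $f^r$ increases by at most $4A\ell_e$. In the first alternative of Lemma D.3(c), $f_j-f_i\le8A\ell_e$. In the second,
$$f_j-f_i\le4\ell_e+4t\varepsilon_e/p-R/2\le4\ell_e.$$

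*Probability.* The arc lies in at most four clusters in expectation. The probability that some recursive call fails on it is at most
$$4\Big(1+\frac2M\cdot M\Big)M(1500\lambda)^{s-1}\frac{\varepsilon_e}{\delta'p}.$$
Since $12\cdot112<1500$, the induction is complete. □

### C.4 Proof of Proposition C.2

It remains to obtain a strict decrease along the arcs. For $0\le k\le d$, let $t_k=M^k/2$ and $p_k=(d-k)/(4d)$. Call $H$ *$k$-concentrated* if some node $o$ satisfies
$$\Pr[|u_j-u_o|>t_k]\le p_k\qquad\text{for all }j\in H.$$
The set of all nodes is $d$-concentrated. Put
$$\eta=\frac1{576\lambda d},\qquad\delta=\frac1{768\lambda dM^2},\qquad A=2\cdot8^{2d+1},\qquad B_0=\frac{M(1500\lambda)^{2d+1}}\delta.$$
We show by induction that on a $k$-concentrated set one can construct $f$ with $|f|\le3t_k$ and
$$\Pr[f_j-f_i>3A\ell_e-\eta^k]\le9^kB_0\varepsilon_e.\tag{6}$$

For $k=0$, take $f=0$. Arcs with $\ell_e\ge1$ never fail. For the others, integrality gives $\Pr[u_i=u_j]\ge1/2$, so $\varepsilon_e\ge1/2$.

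For $k\ge1$, write $t=t_k$ and $t'=t_{k-1}$, and define
$$g_j=\mathbb E\operatorname{clip}_{[-2t,2t]}(u_j-u_o),\qquad E=D_{4t,1},\qquad R=\frac{t'}{12\lambda d}.$$
Since $E(i,j)=\mathbb E\min((u_j-u_i)_+,4t)$, we have $g_j-g_i\le E(i,j)$. Apply Lemma D.3.

If $|u_r-u_o|\le t$ and $u_j<u_r-t'$, the clipped value drops by at least $t'$ from $r$ to $j$. Hence
$$g_j-g_r\le E(r,j)-t'\big(\Pr[u_j<u_r-t']-p_k\big).$$
Also $\Pr[u_j>u_r+t']\le E(r,j)/t'$. For $j\in C_r$, Lemma D.3(b) now gives
$$\Pr[|u_j-u_r|>t']\le p_k+3\lambda R/t'=p_{k-1}.$$
So $C_r$ is $(k-1)$-concentrated. Let $f'$ be the function that the induction hypothesis provides on it.

Let $f''$ be the rounding of $E(r,\cdot)$ on $C_r$ given by Lemma C.2, with $a=d+1$ and $h=d$. Set $f^r=f''+\eta f'$. Its distance from $E(r,\cdot)$ is at most $4t\delta+3\eta t'\le R/8$. Lemma D.3 combines these functions into $f$, with $|f|\le2t+\lambda R\le3t$.

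To check (6), we may assume $\varepsilon_e\le\delta$. Except with probability $4(1+9^{k-1})B_0\varepsilon_e\le9^kB_0\varepsilon_e$, no call fails on $e$. The two alternatives of Lemma D.3(c) then bound $f_j-f_i$ by
$$2A\ell_e+2\eta(3A\ell_e-\eta^{k-1})\qquad\text{or}\qquad2\ell_e+8t\delta-R/2.$$
Both are at most $3A\ell_e-\eta^k$, because $8t\delta\le R/4$ and $R/4\ge\eta$. This proves (6).

Dividing the final function by $\eta^d$ gives the proposition with $\alpha=3A\eta^{-d}$ and $\beta=9^dB_0$. The whole recursion has depth $O(d)$, and the expected total size of its sets grows by a constant factor per level. Its expected running time is therefore polynomial. □

## D Technical Lemmas

**Lemma D.1.** *Let $P$ be as in Lemma B.1, and let $f$ be $[0,1]$-valued and not almost everywhere zero. Then $\|S^{1/2}\nabla\sqrt{\ln(1/Pf)}\|\le1$.*

*Proof.* This is a standard estimate. Fix $y$, and write $\varphi=f(\rho y+S^{1/2}\mathbf g)$ and $m=\mathbb E\varphi$. Differentiating the Gaussian density gives $S^{1/2}\nabla Pf=\rho\,\mathbb E[\mathbf g\varphi]$. For a unit vector $v$ and $\theta>0$, Jensen's inequality gives
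$$\exp\big(\theta\,\mathbb E[\langle\mathbf g,v\rangle\varphi]/m\big)\le e^{\theta^2/2}/m.$$
Optimizing over $\theta$ yields $\|\mathbb E[\mathbf g\varphi]\|\le m\sqrt{2\ln(1/m)}$. The chain rule concludes the proof. □

**Lemma D.2.** *Let $\pi_y$ be probability measures on $\{0,\dots,t\}$, indexed by a Euclidean space, such that each $y\mapsto\pi_y[0,\tau]$ is 1-Lipschitz. There are probability measures $\nu_y$, locally Lipschitz in $y$ and supported in the convex hull of the support of $\pi_y$, such that almost everywhere*
$$\sum_\tau\|\nabla\nu_y(\tau)\|\le K_t:=C^{1+\log^*t}.$$

*Proof.* For $t\le2$, take $\nu=\pi$. Otherwise let $l=\lceil\log_2(t+1)\rceil<t$. For $0\le j\le l$, let $m_j(y)$ be the largest $\pi_y$-mass of a dyadic block of length $2^j$. Then
$$j\mapsto\operatorname{clip}_{[0,1]}(8m_j(y)-6)$$
is a distribution function on $\{0,\dots,l\}$ that is 16-Lipschitz in $y$. Induction gives measures $\nu^\#_y$ with gradient sum at most 16 times the bound for $l$. If $\nu^\#_y(j)>0$, then
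$$m_j(y)\ge3/4,\qquad\text{and either }j=0\text{ or }m_{j-1}(y)\le7/8.\tag{7}$$

Suppose that (7) holds. The heaviest block of length $2^j$ is unique, and remains so for nearby $y$. Call the endpoints of its two halves *candidates*; for $j=0$, the only candidate is its single point. Give a candidate $\tau$ the 1-Lipschitz score $\min(\pi_y[0,\tau],\pi_y[\tau,t])$.

Some score is at least $1/16$. This is clear for $j=0$. For $j\ge1$, one half contains a median of $\pi_y$, and mass at least $1/16$ lies on one side of that half. The endpoint on that side has the required score.

Let $\mu_{y,j}$ choose among the at most four candidates in proportion to their scores. It is supported in the required convex hull, and its gradient sum is at most $2\cdot4\cdot16=128$.

Set $\nu_y=\sum_j\nu^\#_y(j)\mu_{y,j}$. Condition (7) is closed, so wherever it fails, $\nu^\#(j)$ vanishes on a neighborhood. Thus $\nu$ is locally Lipschitz. By the product rule, its gradient sum exceeds that of $\nu^\#$ by at most $128$. The recursion has depth $O(1+\log^*t)$, which gives the bound. □

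**Lemma D.3.** *Let $E$ be a directed metric on a set $H$ of at most $N$ nodes. Let $g_j-g_i\le E(i,j)$ on $H$, let $R>0$, and let $\lambda=\lceil\log_2(2N)\rceil$. One can sample clusters $C_r\subset H$, for $r\in H$, with the following properties.*

*(a) Each node lies in at most four clusters in expectation.*

*(b) If $j\in C_r$, then $E(r,j)\le\lambda R$ and $g_r-g_j\le\lambda R$.*

*(c) Given functions $f^r$ on $C_r$ with $|f^r-E(r,\cdot)|\le R/8$, one can construct $f$ on $H$ with $|f-g|\le\lambda R$ such that each pair $(i,j)$ satisfies one of two alternatives:*

- *some $C_r$ contains both nodes, and $f_j-f_i\le2(f^r_j-f^r_i)$;*
- *$f_j-f_i\le2E(i,j)-R/2$.*

*Proof.* Draw independent integers $\sigma_r\ge0$ with $\Pr[\sigma_r\ge s]=2^{-s}$. Condition on all of them being less than $\lambda$, an event of probability at least $1/2$. Define
$$z^r_j=g_r+2E(r,j)-\sigma_rR,\qquad z_j=\min_rz^r_j,\qquad C_r=\{j:z_j^r<z_j+R\}.$$

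If $j\in C_r$, then increasing $\sigma_r$ by one makes $r$ the unique minimizer at $j$. Before conditioning, $\Pr[j\in C_r]$ is therefore at most twice the probability that $r$ is the unique minimizer. Summing over $r$ and then conditioning gives (a).

We have $z_j\le g_j$ and $z_j^r\ge g_j+E(r,j)-(\lambda-1)R$. These inequalities, with the definition of $z^r_j$, give (b) and $|z-g|\le(\lambda-1)R$.

For (c), let
$$f_j=\min_{r:\,j\in C_r}\big(g_r+2f^r_j-\sigma_rR\big),$$
so that $|f-z|\le R/4$. Let $r$ attain the minimum at $i$. If $j\in C_r$, the first alternative holds. Otherwise,
$$f_j\le z_j+\frac R4\le z^r_j-\frac{3R}4\le z^r_i+2E(i,j)-\frac{3R}4\le f_i+2E(i,j)-\frac R2.\qquad\square$$
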